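# A UNIFORM LOCAL LIMIT THEOREM FOR THE EMPIRICAL MEASURE OF A CLASS OF ABSOLUTELY REGULAR SEQUENCES, WITH AN APPLICATION TO INTEGRATED SQUARE ERROR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

Let $\{X_n,-\infty<n<\infty\}$ be a strictly stationary sequence with marginal distribution $\mu$, and let $\{Y_n\}$ be independent and identically distributed (i.i.d.) with the same marginal. A kernel estimator $f_n$ of the marginal density $f$, its integrated square error (ISE)
$$I_n=\int\{f_n(x)-f(x)\}^2dx, \tag{1.1}$$
and most other statistics concerning $\mu$ depend only on the unordered sample. Let $Q_n$ and $P_n$ be the distributions of the unordered samples $\{X_1,\dots,X_n\}$ and $\{Y_1,\dots,Y_n\}$. When $L_n=dQ_n/dP_n$ exists, it contains the whole effect of dependence on all these statistics. It is an average of $n!$ values of the joint density.

So far that effect has mostly been studied one statistic at a time. The central limit theorem for $I_n$, due in the i.i.d. case to Bickel and Rosenblatt (1973) and Hall (1984), was taken up for absolutely regular sequences by Takahata and Yoshihara (1987). They observed that the earlier techniques do not carry over readily, and used blocks and martingales instead. Exponential inequalities have also needed separate proofs, often at the cost of powers of $\log n$ (cf. Samson (2000), Adamczak (2008) and Duchemin, De Castro and Lacour (2023)). Neumann (1998) gave a more general tool. He coupled the two samples so that, with high probability, they differ in $O(n^{1/2}\log n)$ points. A coupling says nothing about events rarer than its own failure.

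Concerning $L_n$ itself, Whittle (1955) gave the law of the transition counts of a finite Markov chain. For general chains, Donsker and Varadhan (1975) found the logarithmic asymptotics of the empirical measure, and Bolthausen, Deuschel and Tamura (1995) found Laplace approximations for smooth functionals of it. Second moments of related permutation averages, built from independent variables or pairs, were studied by Bai and Hsing (2005), Han and Niles-Weed (2024) and Jiao, Wu and Xu (2025). Closest in form to our result is the determinant approximation of McCullagh (2014) to the permanent of a doubly stochastic matrix.

In this paper we determine $L_n$ at **every** configuration, typical or not. We assume that the conditional density of $X_1$ given the past, relative to $\mu$, is bounded above and away from zero and forgets the past geometrically. The Markov property is not assumed. We prove that
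$$L_n(x_1,\dots,x_n)=e^{n\Psi(\nu)}B(\nu)D(\nu)^{-1/2}\{1+O(n^{-1/4})\},\qquad \nu=\frac1n\sum_{i=1}^n\delta_{x_i}, \tag{1.2}$$
uniformly in $x_1,\dots,x_n$, with explicit $\Psi$, $B$ and $D$. Thus the saddlepoint approximation is valid even when there are as many distinct values as observations.

Under the same assumptions we deduce that there are $c$ and $\alpha>0$ such that
$$c^{-1}P_n(A)^{1/\alpha}\le Q_n(A)\le c\,P_n(A)^{\alpha} \tag{1.3}$$
for all $n$ and all events $A$. Contiguity is a by-product, but (1.3) holds however small the probabilities are. Hence every exponential inequality for a symmetric statistic of i.i.d. data holds for $\{X_n\}$ with other constants and no logarithmic loss. We apply this to $I_n$.

## 2. The main results.

Throughout, the $X_n$ take values in a standard Borel space $S$. A *past* is a point $\omega=(\omega_1,\omega_2,\dots)$ of $\Omega=S^{\mathbb N}$, the most recent value coming first. We put $\omega v=(v,\omega_1,\omega_2,\dots)$. For a fixed $0<\rho<1$, let $d(\omega,\omega')=\rho^k$, where $k$ is the number of leading coordinates in which $\omega$ and $\omega'$ agree.

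**Condition A.** The conditional distribution of $X_1$ given $(X_0,X_{-1},\dots)=\omega$ is $g(v|\omega)\mu(dv)$, where $g$ is measurable and $\int g(v|\omega)d\mu(v)=1$ for every $\omega$. For some $b>0$ and all $v,\omega,\omega'$,

A(i). $|\log g(v|\omega)|\le b$.

A(ii). $|\log g(v|\omega)-\log g(v|\omega')|\le b\,d(\omega,\omega')$.

For a word $y=y_1\cdots y_k$ put $g(y|\omega)=\prod_i g(y_i|\omega y_1\cdots y_{i-1})$. If $\pi_\mu$ is the law of the past, then
$$L_n(x_1,\dots,x_n)=\frac1{n!}\sum_\sigma\int g(x_{\sigma(1)}\cdots x_{\sigma(n)}|\omega)\,d\pi_\mu(\omega), \tag{2.1}$$
where $\sigma$ runs over all permutations.

Next, we tilt the sequence so that it has a prescribed marginal. Let $\nu$ be any probability measure on $S$. By Lemmas 2 and 3 below, there are a bounded function $\theta_\nu$ on $S$ and a positive function $\psi_\nu$ on $\Omega$, with Lipschitz logarithm, such that
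$$g_\nu(v|\omega)=e^{\theta_\nu(v)}g(v|\omega)\frac{\psi_\nu(\omega v)}{\psi_\nu(\omega)} \tag{2.2}$$
is a conditional density with respect to $\nu$, and the stationary sequence which it generates has marginal $\nu$. We call this the *$\nu$-sequence*. The function $\theta_\nu$ is unique $\nu$-a.e., and $\psi_\nu$ is unique up to a constant factor.

Let $\pi_\nu$ be the law of the past of the $\nu$-sequence. Let $q_k(u,v)$ be the joint density, with respect to $\nu\times\nu$, of two of its terms at distance $k$. Put
$$\gamma_\nu(u,v)=\sum_{k\ge1}\{q_k(u,v)+q_k(v,u)-2\},$$
and regard $\gamma_\nu$ also as an integral operator on $L^2(\nu)$. On centred functions, $I+\gamma_\nu$ is the long-run covariance operator. Define
$$\Psi(\nu)=-\int\theta_\nu\,d\nu,\qquad B(\nu)=\int\psi_\nu\,d\pi_\mu\int\psi_\nu^{-1}d\pi_\nu,\qquad D(\nu)=\det(I+\gamma_\nu). \tag{2.3}$$
The determinant is used only for finitely supported $\nu$.

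Now, we state the main results.

**Theorem 1.** *Suppose Condition A holds. There is a constant $c$, depending only on $b$ and $\rho$, such that for all $n$ and all $x_1,\dots,x_n\in S$, with $\nu=n^{-1}\sum\delta_{x_i}$,*
$$\Bigl|\log L_n(x_1,\dots,x_n)-n\Psi(\nu)-\log B(\nu)+\tfrac12\log D(\nu)\Bigr|\le c\,n^{-1/4}. \tag{2.4}$$
*Further, $B(\nu)$ and $D(\nu)$ lie between $1/c$ and $c$.*

**Theorem 2.** *Suppose Condition A holds. There are $c$ and $0<\alpha<1$, depending only on $b$ and $\rho$, such that for every $n$ and every symmetric measurable function $U\ge0$ on $S^n$,*
$$EU(X)\le c\{EU(Y)^{1/\alpha}\}^{\alpha},\qquad EU(Y)\le c\{EU(X)^{1/\alpha}\}^{\alpha}, \tag{2.5}$$
*where $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$. In particular, (1.3) holds.*

For the application let $S=R^p$. Let $K$ be a bounded probability density with mean zero and finite second moments, and put
$$f_n(x)=\frac1{nh^p}\sum_{i=1}^nK\Bigl(\frac{x-X_i}h\Bigr),\qquad \Delta_n=\frac{h^2}{n^{1/2}}+\frac1{nh^{p/2}}.$$
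The quantity $\Delta_n$ has the order of the normalization in Hall's central limit theorem.

**Corollary.** *Suppose Condition A holds, and $f$ is bounded and has bounded continuous second partial derivatives. If $h\le1$ and $nh^p\ge1$, then for all $z\ge1$*
$$P\bigl\{|I_n-EI_n|>c\,\Delta_n(z^{1/2}+h^{p/2}z+n^{-1/2}z^2)\bigr\}\le c\,e^{-z}, \tag{2.6}$$
*where $c$ does not depend on $n$, $h$ or $z$. Hence each moment of $(I_n-EI_n)/\Delta_n$ is bounded. If also $h^p\log n=O(1)$, then $I_n-EI_n=O(\Delta_n(\log n)^{1/2})$ almost surely.*

**Remark 1.** Condition A covers every stationary Markov chain of finite order whose transition density, relative to some probability measure, is bounded above and away from zero. It also covers sequences with infinite memory. Theorem 2 passes at once to sequences $\{\phi(X_n)\}$, and so to hidden Markov models driven by such chains.

By Lemma 1, Condition A implies absolute regularity at a geometric rate. It is a stronger assumption, and Gaussian autoregressions do not satisfy it. We do not claim that the exponent $1/4$ in (2.4) is best possible.

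**Remark 2.** Mixing and bounded joint densities alone do not imply (1.3). Let $X_i=\eta_i-\eta_{i+1}+V_i$, where the $\eta_i$ are fair Bernoulli variables, the $V_i$ are uniform on $[0,1)$, and all are independent. This sequence is 1-dependent and has bounded joint densities. Yet the event $|\sum_{i\le n}\lfloor x_i\rfloor|\le1$ has $Q_n$-probability one, while its $P_n$-probability tends to zero.

Nor can one take $\alpha=1$. For a symmetric two-state chain which keeps its state with probability $q$, the event that all observations are equal has probability $q^{n-1}$, against $2^{1-n}$ under independence.

**Remark 3.** For first order chains, (2.4) is a matrix formula. Let $(g_{ij})$ be any $n\times n$ matrix with entries in $[e^{-b},e^b]$. Choose positive $r_i,s_j$ so that $(r_ig_{ij}s_j/n)$ is doubly stochastic. Let $\bar r,\bar s$ be their averages, and let $M=((r_ig_{ij}s_j-1)/n)$. Then
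$$\frac1{n!}\sum_\sigma\prod_{i=1}^{n-1}g_{\sigma(i)\sigma(i+1)}=\frac{\bar r\,\bar s}{\prod_i r_is_i}\cdot\frac{\det(I-M)}{\det(I-MM^T)^{1/2}}\,\{1+O(n^{-1/4})\}. \tag{2.7}$$
Indeed, Proposition 3.4 does not use the normalization of $g$. Apply it with an extra initial state $0$ for which $g_{0j}=g_{j0}=1$. Here $\psi=1/r$, $\psi(0)=\bar s$, $e^\theta=rs$ and $I+\gamma=(I-M)^{-1}(I-MM^T)(I-M^T)^{-1}$.

The left side counts weighted Hamiltonian paths. For such weights, (2.7) has relative error $o(1)$, whereas entropy estimates of the type of Cuckler and Kahn (2009) leave a factor $e^{o(n)}$.

**Remark 4.** Other inequalities transfer in the same way as (2.6). For example, let $\mathcal F$ be a countable class of functions with $|\phi|\le1$, $\mu(\phi)=0$ and $\mu(\phi^2)\le s^2$. Put $U(x)=\sup_{\mathcal F}|\sum_{i\le n}\phi(x_i)|$. Under Condition A, Talagrand's inequality in the form of Bousquet (2002) and (1.3) give
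$$P\{U(X)>2EU(Y)+c(s\sqrt{nz}+z)\}\le ce^{-z}.$$

Theorem 1 is proved in Section 3, and Theorem 2 and Corollary in Section 4. The lemmas are collected in Appendix.

## 3. Proof of Theorem 1.

From now on, $c$ and $\kappa\in[\rho,1)$ denote constants depending only on $b$ and $\rho$. The same is true of the constants implied by $O(\cdot)$ and $\asymp$. Measures carry the total variation norm.

Let $\mathcal B$ be the Banach space of bounded measurable Lipschitz functions on $\Omega$, with $\|\phi\|=\sup|\phi|+\mathrm{Lip}(\phi)$. Let $\mathcal C$ be the cone of positive $\phi\in\mathcal B$ with $\mathrm{Lip}(\log\phi)\le2b/(1-\rho)$. Fix a past $\omega^\circ$. Normalize $\psi_\nu\in\mathcal C$ by $\psi_\nu(\omega^\circ)=1$, and put $\ell_\nu=\psi_\nu^{-1}\pi_\nu$. By Lemmas 1 and 2, $g_\nu\asymp1$, and the operator $T_\nu\phi(\omega)=\int g_\nu(v|\omega)\phi(\omega v)d\nu(v)$ satisfies
$$\|T_\nu^k\phi-\pi_\nu(\phi)\|\le c\kappa^k\|\phi\|. \tag{3.1}$$

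We extend $\theta_\nu$ and $\psi_\nu$ to finite positive measures so that they are homogeneous of degree 0, and $\Psi$ so that it is homogeneous of degree 1. Write $\partial_v$ for differentiation with respect to $\nu$ in the direction $\delta_v$. By Lemma 3, these functions have derivatives of every order, bounded uniformly over probability measures $\nu$. Moreover
$$\partial_v\Psi=-\theta_\nu(v),\qquad H_\nu(u,v):=\partial_u\partial_v\Psi,\qquad (I+\gamma_\nu)H_\nu=\gamma_\nu. \tag{3.2}$$

Let $N=\sum_{i\le n}\delta_{x_i}$ and $\nu=N/n$. The points of $N$ are regarded as labelled. For $t\in\mathcal C$ put
$$Z(N,\omega;t)=\frac1{n!}\sum_y g(y|\omega)\,t(\omega y),$$
where $y$ runs over the $n!$ orderings of $N$. Then $L_n=\int Z(N,\omega;1)d\pi_\mu(\omega)$, and $Z(N,\cdot\,;t)\in\mathcal C$. Separating the first term of $y$, we have
$$Z(N,\omega;t)=\int g(v|\omega)\,Z(N-\delta_v,\omega v;t)\,d\nu(v). \tag{3.3}$$

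The proof consists of the following four steps:

(i) an approximate solution of (3.3), which gives $Z$ up to a bounded factor (Proposition 3.1);

(ii) a lower bound for the effect of removing one point (Proposition 3.2);

(iii) the law of the last terms of a weighted random ordering (Proposition 3.3);

(iv) the evaluation of the bounded factor (Proposition 3.4).

Let
$$F_\nu(\omega)=\int g_\nu(v|\omega)\Bigl\{\tfrac12H_\nu(v,v)-\frac{\partial_v\psi_\nu(\omega v)}{\psi_\nu(\omega v)}\Bigr\}d\nu(v). \tag{3.4}$$
The essential fact, proved in Lemma 4, is that $\pi_\nu(F_\nu)=0$. Hence the equation $\chi_\nu=F_\nu+T_\nu\chi_\nu$ has a solution which is bounded in $\mathcal B$ and Lipschitz in $\nu$. Put
$$W(N,\omega)=\exp\{\Psi(N)+\chi_\nu(\omega)/n\}\,\psi_\nu(\omega).$$

**Proposition 3.1.** *For $n\ge2$,*
$$\int g(v|\omega)\,W(N-\delta_v,\omega v)\,d\nu(v)=W(N,\omega)\,e^{O(n^{-2})}. \tag{3.5}$$
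*Consequently, for all $n$ and all $t\in\mathcal C$,*
$$Z(N,\omega;t)\asymp t(\omega^\circ)\,e^{\Psi(N)}. \tag{3.6}$$

**Proof.** For bounded $n$ both sides of (3.5) are $\asymp1$, so let $n$ be large. Since $N-\delta_v=n(\nu-\delta_v/n)$, Taylor's formula and (3.2) give
$$\Psi(N-\delta_v)=\Psi(N)+\theta_\nu(v)+\frac{H_\nu(v,v)}{2n}+O(n^{-2}),\qquad \psi_{N-\delta_v}=\psi_\nu-\frac{\partial_v\psi_\nu}n+O(n^{-2}).$$
The term of $W(N-\delta_v,\cdot)$ containing $\chi$ equals $\chi_\nu/n+O(n^{-2})$. By (2.2), the left side of (3.5) is therefore
$$e^{\Psi(N)}\psi_\nu(\omega)\Bigl\{1+\frac{F_\nu(\omega)+T_\nu\chi_\nu(\omega)}n+O(n^{-2})\Bigr\},$$
which proves (3.5).

Relation (3.6) is clear for $n=1$. All weights in (3.3) are positive and $\sum n^{-2}<\infty$. So (3.6) follows by induction from (3.3) and (3.5).

**Proposition 3.2.** *If $n\ge2$, $v$ is a point of $N$ and $t\in\mathcal C$, then*
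$$Z(N-\delta_v,\omega;t)\ge\exp\{\theta_\nu(v)-cn^{-1/2}\}\,Z(N,\omega;t). \tag{3.7}$$

**Proof.** We may assume that $n$ is large. We omit $\omega$ and $t$ from the notation. Give a word $y$ the weight $G(y)=g(y|\omega)t(\omega y)$. Let $w_i(y)$ be the factor by which $G(y)$ is multiplied when $v$ is inserted after the $i$-th letter, where $i=0$ is allowed. Put $w(y)=\sum_iw_i(y)$.

The insertion creates one new factor, which is $\asymp1$. It changes the logarithm of the factor standing $j$ places later by $O(\rho^j)$, and this includes the terminal factor $t$. Hence $w_i(y)\asymp1$.

Suppose now that $y$ is altered by another insertion, at distance $l$ from the position $i$. We compare the terms of $\log w_i$ before and after this alteration. The terms with $j\le l$ change by $O(\rho^{l+j})$ at most. The terms with $j>l$ are $O(\rho^j)$ in both words. So $\log w_i$ changes by $O(\rho^l)$. Summing over $i$, we find that one insertion changes $w(y)$ by at most $c$.

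Put $N'=N-\delta_v$. Let $E'$ be the expectation over the orderings $y$ of $N'$, taken with probabilities proportional to $G(y)$. Each ordering of $N$ arises from exactly one insertion, so
$$Z(N)=Z(N')\,E'\{w(y)/n\}.$$
Now insert $k=\lfloor n^{1/2}\rfloor$ copies of $v$, one after another. Since $w(y)\asymp n$, Jensen's inequality gives
$$\frac{Z(N'+k\delta_v)}{Z(N')}\ge E'\prod_{j=0}^{k-1}\frac{w(y)-cj}{n+j}\ge c^{-1}E'\Bigl(\frac{w(y)}n\Bigr)^k\ge c^{-1}\Bigl(\frac{Z(N)}{Z(N')}\Bigr)^k.$$
On the other hand, by (3.6) and (3.2), the left side is at most
$$c\exp\{\Psi(N'+k\delta_v)-\Psi(N')\}=c\exp\{-k\theta_\nu(v)+O(k^2/n)\}.$$
Taking $k$-th roots, we obtain (3.7).

For the next two propositions, fix $\omega$ and put $Z^*=Z(N,\omega;\psi_\nu)$. Let $\mathbf P$ be the probability on the orderings $y$ of $N$ which is proportional to $g(y|\omega)\psi_\nu(\omega y)$, and let $\mathbf E$ be its expectation. Write $\omega^*=\omega y$.

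**Proposition 3.3.** *Let $n\ge4$ and $1\le k\le n^{1/2}$. The law under $\mathbf P$ of the last $k$ terms of $y$ is within $ckn^{-1/2}$, in total variation, of the law of $k$ successive terms generated by $g_\nu$ from a random initial past.*

**Proof.** Let $e=e_1\cdots e_k$ be a word of points of $N$ with distinct labels. Put $N_e=\sum\delta_{e_i}$ and $t_e(\omega')=g(e|\omega')\psi_\nu(\omega'e)$. By Lemma 1, $t_e\in\mathcal C$. We have
$$\mathbf P(y\text{ ends with }e)=\frac{(n-k)!}{n!}\cdot\frac{Z(N-N_e,\omega;t_e)}{Z^*}.$$
Apply (3.7) $k$ times. Each function $\theta$ which occurs differs from $\theta_\nu$ by $O(k/n)$. Hence
$$\mathbf P(y\text{ ends with }e)\ge e^{-ck/\sqrt n}\,n^{-k}e^{N_e(\theta_\nu)}\frac{Z(N,\omega;t_e)}{Z^*}=e^{-ck/\sqrt n}\,\mathbf E\{n^{-k}g_\nu(e|\omega^*)\}.$$
The last expectation is the probability that $g_\nu$ generates the labelled word $e$ from an initial past distributed as $\omega^*$. Since $g_\nu\le c$, the generated word repeats a label with probability at most $ck^2/n$. Both laws have total mass one, so this one-sided bound proves the assertion.

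**Proposition 3.4.** *Uniformly in $N$ and $\omega$,*
$$Z(N,\omega;1)=e^{\Psi(N)}\,\psi_\nu(\omega)\,\ell_\nu(1)\,D(\nu)^{-1/2}\,e^{O(n^{-1/4})}, \tag{3.8}$$
*and $D(\nu)\asymp1$.*

**Proof.** Let $1\le m\le n^{1/2}/2$. Let $V$ be the sum of the point masses at the last $m$ terms of $y$, and let $\omega'$ be the past which precedes these terms. By the definition of $\mathbf P$, and by iterating (3.5) from size $n$ down to size $m$,
$$Z(N,\omega;1)=Z^*\,\mathbf E\frac1{\psi_\nu(\omega^*)},\qquad W(N,\omega)=e^{O(1/m)}Z^*\,\mathbf E\frac{W(V,\omega')}{Z(V,\omega';\psi_\nu)}. \tag{3.9}$$
By (3.6), both random variables here are $\asymp1$. They are Lipschitz in $\omega^*$ and $\omega'$, respectively. So, up to $O(\rho^m)$, they depend only on the last $2m$ terms of $y$. We may therefore apply Proposition 3.3 with $k=2m$.

Suppose $m$ terms are generated by $g_\nu$ from $\omega'$. Their unordered sample $V$ has density
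$$e^{V(\theta_\nu)}Z(V,\omega';\psi_\nu)/\psi_\nu(\omega') \tag{3.10}$$
relative to that of an i.i.d. sample from $\nu$. Thus the conditional mean of the second variable in (3.9), given $\omega'$, is
$$\phi_m(\omega')=\psi_\nu(\omega')^{-1}\int W(V,\omega')\,e^{V(\theta_\nu)}d\nu^m.$$
Here $\phi_m\asymp1$. Also $\|\phi_m\|\le c$, because $\log W(V,\cdot)$ is uniformly Lipschitz.

By (3.1), the two expectations in (3.9) are, up to $O(\kappa^m+mn^{-1/2})$, equal to $\pi_\nu(1/\psi_\nu)=\ell_\nu(1)$ and $A_m(\nu):=\pi_\nu(\phi_m)\asymp1$. Hence
$$\frac{Z(N,\omega;1)}{W(N,\omega)}=\frac{\ell_\nu(1)}{A_m(\nu)}\exp O\Bigl(\frac1m+\frac m{\sqrt n}\Bigr). \tag{3.11}$$

The number $A_m(\nu)$ depends on $N$ only through $\nu$. Apply (3.11) to $jN$ with two values $m$ and $m'$, and let $j\to\infty$. We get $A_m(\nu)/A_{m'}(\nu)=e^{O(1/m+1/m')}$. So $A(\nu)=\lim A_m(\nu)$ exists, and
$$A_m(\nu)=A(\nu)e^{O(1/m)},\qquad A(\nu)\asymp1, \tag{3.12}$$
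uniformly in $\nu$.

It remains to compute $A(\nu)$. For this, $\nu$ is fixed and has finite support, so the problem is finite dimensional. Put $\hat\nu=V/m$. By (3.2),
$$A_m(\nu)=e^{O(1/m)}\int\exp\Bigl[m\bigl\{\Psi(\hat\nu)-\Psi(\nu)+(\hat\nu-\nu)(\theta_\nu)\bigr\}\Bigr]\ell_\nu(\psi_{\hat\nu})\,d\nu^m.$$
Under $\nu^m$, the vector $m^{1/2}(\hat\nu-\nu)$ converges in law to the multinomial Gaussian limit $\xi$. Hence the integrand converges in law to $\exp\{\frac12H_\nu(\xi,\xi)\}$. It is bounded on $\{m^{1/2}\|\hat\nu-\nu\|\le r\}$ for each $r$.

By (3.6) and (3.10), the integral over the complementary set is at most $c$ times the probability of that set for the stationary $\nu$-sequence. By (3.1) and Chebyshev's inequality, this probability tends to zero as $r\to\infty$, uniformly in $m$.

Finally, $H_\nu1=0$ by homogeneity, and $I-H_\nu=(I+\gamma_\nu)^{-1}$ is positive definite. Therefore
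$$A(\nu)=E\exp\{\tfrac12H_\nu(\xi,\xi)\}=\det(I-H_\nu)^{-1/2}=D(\nu)^{1/2}.$$
For $n\ge16$, (3.8) follows from (3.11) and (3.12) with $m=\lfloor n^{1/4}\rfloor$. For smaller $n$ it follows from (3.6).

Integrating (3.8) with respect to $\pi_\mu$ gives (2.4). Since $\psi_\nu\asymp1$, we have $B(\nu)\asymp1$. This proves Theorem 1.

## 4. Proofs of Theorem 2 and Corollary.

Let $\mu_n$ be the empirical measure of the sample.

**Proposition 4.1.** *There is $\varepsilon>0$, depending only on $b$ and $\rho$, such that $E\exp\{\varepsilon n|\Psi(\mu_n)|\}\le c$ both under $Q_n$ and under $P_n$.*

**Proof.** We treat $Q_n$. The proof for $P_n$ is the same, with the functions $\zeta_u$ below replaced by zero. Put
$$\nu_j=\frac1n\Bigl\{\sum_{i\le j}\delta_{X_i}+(n-j)\mu\Bigr\},\qquad \omega^j=(X_j,X_{j-1},\dots).$$
Let $\Phi$ be a real function of $\nu$ whose first two derivatives are bounded by $c$. Let $u_i$ be the function $v\mapsto\partial_v\Phi(\nu_{i-1})$, centred with respect to $\mu$. Then
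$$n\{\Phi(\nu_i)-\Phi(\nu_{i-1})\}=u_i(X_i)+O(1/n),\qquad \sup|u_{i+1}-u_i|\le c/n.$$
For a centred function $u$, let $\zeta_u(\omega)=\sum_{k\ge1}E\{u(X_k)|\omega^0=\omega\}$. By (3.1) and A(i), $\|\zeta_u\|\le c\|u\|_{L^2(\mu)}$. As in Gordin (1969), the variables
$$\xi_i=u_i(X_i)+\zeta_{u_i}(\omega^i)-\zeta_{u_i}(\omega^{i-1})$$
are martingale differences. Summation by parts gives, for all $j\le n$,
$$n\{\Phi(\nu_j)-\Phi(\mu)\}=\sum_{i\le j}\xi_i+O(1),\qquad|\xi_i|\le c,\qquad E(\xi_i^2|\omega^{i-1})\le c\|u_i\|^2_{L^2(\mu)}. \tag{4.1}$$

Firstly, take $\Phi(\nu)=\theta_\nu(v)$. By Lemma 3, $\theta_\mu(v)=0$ for $\mu$-almost all $v$. For these $v$, (4.1) and Azuma's inequality give
$$E\exp\{n\theta_{\nu_j}(v)^2/c\}\le c\qquad(0\le j\le n). \tag{4.2}$$

Next, take $\Phi=\Psi$, and note that $\Psi(\mu)=0$. Let $M=\sum_{i\le n}\xi_i$, and let $\langle M\rangle$ be the sum of the conditional variances. By (3.2) and (4.1),
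$$\langle M\rangle\le\frac cn\sum_{j<n}\int n\,\theta_{\nu_j}(v)^2d\mu(v).$$
So $E\exp(\langle M\rangle/c)\le c$ by (4.2) and Jensen's inequality.

Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $E\exp(2sM-4s^2\langle M\rangle)\le1$ for small $|s|$. Schwarz's inequality now gives
$$Ee^{sM}\le\{Ee^{4s^2\langle M\rangle}\}^{1/2}\le c.$$
Together with (4.1), this proves the assertion.

**Proof of Theorem 2.** By Theorem 1, $L_n\asymp e^{n\Psi(\mu_n)}$. Hence by Proposition 4.1
$$\int L_n^{1+\varepsilon}dP_n=\int L_n^{\varepsilon}dQ_n\le c,\qquad\int L_n^{-\varepsilon}dP_n\le c.$$
Put $\alpha=\varepsilon/(1+\varepsilon)$. Hölder's inequality, applied to $\int UL_n\,dP_n$ and to $\int(UL_n^{\alpha})L_n^{-\alpha}dP_n$, gives the two parts of (2.5).

**Proof of Corollary.** Here constants may also depend on $p$, $K$ and $f$. Consider first the i.i.d. sample. Put $K_h=h^{-p}K(\cdot/h)$, $k_x=K_h(\cdot-x)-K_h*f$ and $J(x,y)=\int k_xk_y$. Up to a non-random term, $I_n$ equals
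$$\frac1{n^2}\sum_{i\ne j}J(Y_i,Y_j)+\frac1{n^2}\sum_iJ(Y_i,Y_i)+\frac2n\sum_i\int k_{Y_i}(K_h*f-f). \tag{4.3}$$
The kernel $J$ is degenerate. It is obtained by centring $\int K_h(u-x)K_h(u-y)du$, which is non-negative, is at most $ch^{-p}$, and has integral one in $y$. Hence
$$\sup|J|\le ch^{-p},\qquad\sup_xEJ(x,Y_1)^2\le ch^{-p},\qquad\|J\|_{L^2(\mu)\to L^2(\mu)}\le c.$$

The inequality of Giné, Latała and Zinn (2000) states that, outside an event of probability $ce^{-z}$, the sum $|\sum_{i\ne j}J(Y_i,Y_j)|$ is at most
$$c\Bigl\{n(EJ^2)^{1/2}z^{1/2}+n\|J\|_{L^2\to L^2}\,z+\bigl(n\sup_xEJ(x,Y_1)^2\bigr)^{1/2}z^{3/2}+\sup|J|\,z^2\Bigr\}.$$
In the second sum of (4.3), $J(x,x)$ is a constant plus a function bounded by $c$. The terms of the third sum are $O(h^2)$. Hoeffding's inequality applies to both. Using $nh^p\ge1$, we obtain (2.6) for the i.i.d. sample, centred at its own mean $m_n$.

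The event in question is symmetric. So (1.3), with $z/\alpha$ in place of $z$, gives the same bound for $\{X_n\}$, still centred at $m_n$. Integrating this bound gives $|EI_n-m_n|\le c\Delta_n$, and (2.6) follows. The remaining assertions follow by integration and by the Borel–Cantelli lemma with $z=2\log n$.

## Appendix

For a finite complex measure $\lambda$ on $S$, define
$$\mathcal L_\lambda\phi(\omega)=\int g(v|\omega)\phi(\omega v)\,d\lambda(v),\qquad\mathcal L_v=\mathcal L_{\delta_v}.$$
This operator is linear in $\lambda$, and its norm on $\mathcal B$ is at most $c\|\lambda\|$. Lemma 1 is Ruelle's Perron–Frobenius theorem. What matters here is that its constants do not depend on $\lambda$ or $S$.

**Lemma 1.** *Each $\mathcal L_v$ maps $\mathcal C$ into itself. For every finite positive $\lambda\ne0$ there are a number $\Lambda=\Lambda(\lambda)\asymp\lambda(S)$, a function $\psi\in\mathcal C$ and a finite positive measure $\ell$ on $\Omega$ such that $\psi(\omega^\circ)=\ell(\psi)=1$ and*
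$$\mathcal L_\lambda\psi=\Lambda\psi,\qquad\ell\mathcal L_\lambda=\Lambda\ell,\qquad\|\Lambda^{-k}\mathcal L_\lambda^k\phi-\ell(\phi)\psi\|\le c\kappa^k\|\phi\|. \tag{A.1}$$
*Let $R=\sum_{k\ge0}\Lambda^{-k-1}\mathcal L_\lambda^k(I-\psi\otimes\ell)$. If $\lambda(S)\asymp1$, then $\Lambda,\psi,\ell,R$ extend to bounded holomorphic functions on the ball of radius $1/c$ about $\lambda$. The first two derivatives of $\Lambda$ have the kernels*
$$\Lambda'_\lambda(v)=\ell(\mathcal L_v\psi),\qquad\Lambda''_\lambda(u,v)=\ell(\mathcal L_uR\mathcal L_v\psi)+\ell(\mathcal L_vR\mathcal L_u\psi). \tag{A.2}$$
*The derivative of $\psi$ in the direction $\eta$ is*
$$R\mathcal L_\eta\psi-(R\mathcal L_\eta\psi)(\omega^\circ)\,\psi. \tag{A.3}$$

**Proof.** Put $a=2b/(1-\rho)$ and $s=(1+\rho)/2$. If $\phi\in\mathcal C$, then $\mathrm{Lip}(\log\mathcal L_v\phi)\le b+\rho a=sa$. The same bound holds for $\mathcal L_\lambda\phi$.

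The functions satisfying this bound form a subcone of $\mathcal C$. Its diameter in the Hilbert metric of $\mathcal C$ is at most $2\log\{(1+s)/(1-s)\}+2sa$. Every real $\phi\in\mathcal B$ is a difference of two members of $\mathcal C$ of norm at most $c\|\phi\|$, unless $\phi=0$. Hence Birkhoff's contraction theorem, applied as in Liverani (1995), gives (A.1) with constants depending only on $a$ and $s$. The positive functional $\ell$ is a measure by Kolmogorov's extension theorem, since its marginals are dominated by multiples of the powers of $\lambda$.

By (A.1), the resolvent of $\mathcal L_\lambda$ is bounded by $c$ on a circle of radius $1/c$ about $\Lambda$. The remaining assertions are the usual perturbation formulas for a simple isolated eigenvalue (cf. Kato (1966), Chapters II and VII). All these quantities are limits of expressions built from finite products of the operators $\mathcal L$. So their derivatives are integrals against bounded measurable kernels.

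Note that $\Lambda$ is homogeneous of degree 1, that $\psi$, $\ell$ and $\Lambda'$ are homogeneous of degree 0, and that $\Lambda'_\lambda(v)\asymp1$. We shall find $\theta_\nu$ from the equation
$$e^{\theta(v)}\Lambda'_{e^\theta\nu}(v)=1\qquad\text{for all }v\in S. \tag{A.4}$$

**Lemma 2.** *Let $\nu$ be a probability measure, and let $\theta$ be a bounded real solution of (A.4). Take $\psi,\ell,R$ at $\lambda=e^\theta\nu$. Then $|\theta|\le c$ and $\Lambda=1$. Formula (2.2) defines a conditional density whose stationary sequence has marginal $\nu$, and $\pi_\nu=\psi\ell$. Further,*
$$\gamma_\nu(u,v)=\gamma^+(u,v)+\gamma^+(v,u),\qquad\gamma^+(u,v)=e^{\theta(u)+\theta(v)}\ell(\mathcal L_uR\mathcal L_v\psi). \tag{A.5}$$
*We have $I+\gamma_\nu\ge1/c$ on $L^2(\nu)$. On the bounded measurable functions on $S$, $I+\gamma_\nu$ has an inverse of norm at most $c$.*

**Proof.** The bound on $\theta$ follows from $\Lambda'\asymp1$. By Euler's identity, $\Lambda=\int\Lambda'd\lambda=\nu(S)=1$. Hence $T_\nu\phi=\mathcal L_\lambda(\psi\phi)/\psi$ is a Markov operator with invariant measure $\psi\ell$, and (3.1) follows from (A.1).

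The marginal density of the stationary sequence is $e^\theta\Lambda'=1$. Its joint densities are
$$q_k(u,v)=e^{\theta(u)+\theta(v)}\ell(\mathcal L_u\mathcal L_\lambda^{k-1}\mathcal L_v\psi).$$
Summing $q_k-1$ over $k$ gives (A.5). In particular, $\gamma_\nu$ is bounded and $\gamma_\nu1=0$.

Let $u\in L^2(\nu)$ be centred, and put $\sigma^2=\langle u,(I+\gamma_\nu)u\rangle$. Define $\zeta_u$ as in Section 4, but for the $\nu$-sequence. Then $\|\zeta_u\|\le c\|u\|_2$. For that sequence,
$$M_k=\sum_{j\le k}u(v_j)+\zeta_u(\omega v_1\cdots v_k)-\zeta_u(\omega)$$
is a martingale with $EM_k^2=k\sigma^2$. Since $g_\nu\ge1/c$, its second moment under $\pi_\nu\times\nu^k$ is at most $c^kk\sigma^2$.

Under this product measure, replace $v_1$ by an independent copy $v_1'$, and denote the new value by $M_k'$. Then
$$|u(v_1)-u(v_1')|\le|M_k|+|M_k'|+c\rho^{k-1}\|u\|_2.$$
Taking $L^2$ norms, we get
$$2^{1/2}\|u\|_2\le2(c^kk)^{1/2}\sigma+c\rho^{k-1}\|u\|_2.$$
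A sufficiently large fixed $k$ gives $\sigma^2\ge\|u\|_2^2/c$.

Finally, for bounded $w$, the unique bounded solution of $y+\gamma_\nu y=w$ is $y=w-\gamma_\nu(I+\gamma_\nu)^{-1}w$, the inverse being taken in $L^2(\nu)$. Thus $\sup|y|\le c\sup|w|$.

**Lemma 3.** *For every probability measure $\nu$, equation (A.4) has a unique bounded real solution $\theta_\nu$. The functions $\theta_\nu$, $\psi_\nu$ and $\Psi(\nu)$ extend to bounded holomorphic functions on the ball of radius $1/c$ about $\nu$, and (3.2) holds. Under Condition A, $\theta_\mu=0$ $\mu$-a.e.*

**Proof.** The function $y\mapsto\log\Lambda(e^y\nu)$ is convex, being the limit of the convex functions $k^{-1}\log\mathcal L^k_{e^y\nu}1(\omega^\circ)$. Hence $y\mapsto\Lambda(e^y\nu)-\nu(y)$ is convex. A solution of (A.4) is a critical point of it, and the Hessian there is $I+\gamma_\nu\ge1/c$. So two solutions agree $\nu$-a.e., and then everywhere by (A.4).

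This also gives the uniqueness stated after (2.2). Indeed, any pair with the properties listed there consists of a solution of (A.4), up to a $\nu$-null set, and the positive eigenfunction.

Consider the map
$$(\nu,\theta)\mapsto\theta+\log\Lambda'_{e^\theta\nu}.$$
It is bounded and holomorphic on a ball of radius $1/c$ about any solution. Its derivative in $\theta$ at that solution is $I+\gamma_\nu$. By Lemma 2 and the implicit function theorem, the solution continues holomorphically and boundedly to a ball of radius $1/c$ about $\nu$. It remains real for real measures.

For $\nu=\delta_u$, the function $\theta=-\log\Lambda'_{\delta_u}$ is a solution, by homogeneity. Finitely many steps along a segment then reach any probability measure. Cauchy's estimates bound all the derivatives. The construction is by successive approximation, so it also gives the measurability in the sample used in Section 4.

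By Euler's identity,
$$\Psi(\nu)=\Lambda(e^\theta\nu)-\nu(\theta)-\nu(S)\qquad\text{at }\theta=\theta_\nu.$$
The right side is stationary in $\theta$. Hence $\partial_v\Psi=e^{\theta(v)}\Lambda'(v)-\theta(v)-1=-\theta(v)$, and $H_\nu(u,\cdot)=-\partial_u\theta_\nu$. Differentiating (A.4) gives
$$H_\nu(u,v)+\int\gamma_\nu(v,w)H_\nu(u,w)\,d\nu(w)=\gamma_\nu(u,v)\qquad\text{for all }u,v. \tag{A.6}$$
This proves (3.2).

For $\lambda=\mu$ we have $\Lambda=1$, $\psi=1$ and $\ell=\pi_\mu$. Hence $\Lambda'_\mu(v)=\int g(v|\omega)d\pi_\mu(\omega)=1$ $\mu$-a.e. So $\theta_\mu=-\log\Lambda'_\mu$, which vanishes $\mu$-a.e.

**Lemma 4.** *The function $F_\nu$ of (3.4) satisfies $\pi_\nu(F_\nu)=0$. The function $\chi_\nu=\sum_{k\ge0}T_\nu^kF_\nu$ solves $\chi_\nu=F_\nu+T_\nu\chi_\nu$. For probability measures $\nu$ and $\nu'$,*
$$\|\chi_\nu\|\le c,\qquad\|\chi_\nu-\chi_{\nu'}\|\le c\|\nu-\nu'\|.$$

**Proof.** We omit the subscript $\nu$. Since $\pi=\psi\ell$ and the marginal is $\nu$,
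$$\pi(F)=\frac12\int H(v,v)\,d\nu(v)-\int e^{\theta(v)}\ell(\mathcal L_v\partial_v\psi)\,d\nu(v). \tag{A.7}$$
The derivative of $\lambda=e^{\theta}\nu$ in the direction $\delta_v$ is
$$\eta_v=e^\theta\{\delta_v-H(v,\cdot)\nu\}.$$
By (A.3), $\partial_v\psi=R\mathcal L_{\eta_v}\psi-c_v\psi$, where $c_v=(R\mathcal L_{\eta_v}\psi)(\omega^\circ)$. Since $H1=0$, we have $\int\eta_v\,d\nu(v)=\lambda$. Since also $R\mathcal L_\lambda\psi=R\psi=0$, we get $\int c_v\,d\nu(v)=0$.

By (A.4) and (A.5), the second integral in (A.7) is therefore
$$\int\gamma^+(v,v)\,d\nu(v)-\iint\gamma^+(v,w)H(v,w)\,d\nu(w)\,d\nu(v).$$
As $H$ is symmetric, this equals
$$\frac12\int\Bigl\{\gamma(v,v)-\int\gamma(v,w)H(v,w)\,d\nu(w)\Bigr\}d\nu(v).$$
By (A.6), the expression in braces is $H(v,v)$. Thus $\pi(F)=0$.

Hence the series for $\chi$ converges by (3.1), and $\chi=\psi^{-1}R(\psi F)$. By Lemmas 1 and 3, the quantities $\theta$, $\psi$, $R$, $H(v,v)$ and $\partial_v\psi$ are bounded and Lipschitz in $\nu$, uniformly in $v$. The same is then true of $F$ and $\chi$, and the proof is completed.
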